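# MINIMUM FISHER INFORMATION FOR SCALE IN SMALL KOLMOGOROV NEIGHBOURHOODS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiens and Wu (1989) identified the distribution with least Fisher information for scale in a sufficiently small Kolmogorov neighbourhood of a symmetric d.f. $G$. The existence of its constants, and the inequalities they must satisfy, were deferred to a thesis. We give a short and complete proof, based on sliding a cosine arch beneath a fixed curve. We assume only that $G$ is symmetric, with a positive and sufficiently smooth density whose scale score $\xi$ makes $2x\xi'-\xi^2$ strictly unimodal on $(0,\infty)$. The minimizer and its constants are shown to be unique.

*Key words and phrases:* Fisher information for scale, Kolmogorov neighbourhood, least informative distribution, common tangent.

## 1. Introduction and Summary

To find a minimax variance estimate by the method of Huber (1964, 1981), one looks for the least informative distribution near a model $G$. Here the parameter is scale, and the neighbourhood is
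$$\mathcal K_\varepsilon(G)=\{F:\ \sup_x|F(x)-G(x)|\le\varepsilon\},\qquad 0<\varepsilon<\tfrac12 .$$

For location, the normal case was solved by Huber (1964) and by Sacks and Ylvisaker (1972). Wiens (1986) treated other symmetric $G$, and Wu and Chan (1997) asymmetric $G$. The scale problem was taken up by Wiens and Wu (1989), henceforth WW. Their main result, Theorem 5, gives the solution for small $\varepsilon$. It rests on three things:

1. an optimality criterion (their Theorem 3);
2. the monotonicity of the score of $G$ (their Lemma 4);
3. the solvability of a nonlinear system, with a solution that obeys several inequalities.

For the second, whose proof they describe as lengthy and technical, and for the third, they refer to Wu (1990).

We prove all three. In Section 2 the criterion is derived directly from the definition of information, with no appeal to convexity or to an existence theorem. In Section 3 the monotonicity is read off from a one-line identity. The system then separates into two tail equations and a geometric problem: to place a cosine arch under a given curve so that it touches twice. Sliding the arch produces the two contacts, and Rolle's theorem gives the inequalities. Our hypotheses are a subset of those in WW. Their further solutions, for medium and large $\varepsilon$, are not considered here.

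The form of the solution and the criterion are due to WW, who build on Huber (1964) and Wiens (1986). The logarithmic change of variable is in Huber (1981, Section 5.6). Taking the square root of a density and comparing curves through a Wronskian are classical devices. The sliding argument is the familiar common tangent construction with cosines in place of lines, as in the theory of trigonometrically convex functions. We have not had access to Wu (1990) or Wu and Chan (1997), so our comparison is with the proof as WW present it.

DEFINITION: As in WW, the Fisher information of $F$ for scale is
$$I(F)=\sup_\chi\frac{\left(\int x\chi'(x)\,dF(x)\right)^2}{\int\chi^2\,dF},$$
where $\chi$ ranges over the functions in $C^1_c(\mathbb R)$ with $\int\chi^2dF>0$.

REMARK 1: Members of $\mathcal K_\varepsilon(G)$ may have atoms, and may place mass at $\pm\infty$. An atom at $0$ is compatible with finite information; see Ruckdeschel and Rieder (2010).

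## 2. General Theory

Let $G$ be continuous and symmetric. For a symmetric candidate $F_0$ with density $f_0$, put
$$\chi_0(x)=-x\frac{f_0'}{f_0}(x)-1,\qquad J(\chi)=2x\chi'-\chi^2,\qquad J_0=J(\chi_0),$$
$$B_U=\{x>0:F_0(x)=G(x)+\varepsilon\},\qquad B_L=\{x>0:F_0(x)=G(x)-\varepsilon\}.$$

**THEOREM 1.** *Assume the following.*

*S1) $F_0\in\mathcal K_\varepsilon(G)$ is a symmetric probability distribution on $\mathbb R$, with a density that is positive and $C^1$ on $(0,\infty)$.*

*S2) $\chi_0$ is bounded and locally absolutely continuous on $(0,\infty)$.*

*S3) $J_0$ has a left continuous version of bounded variation on $(0,\infty)$, with negative limits at $0$ and $\infty$. The positive part of the measure $dJ_0$ is carried by $B_U$, and its negative part by $B_L$.*

*Then $F_0$ is the only minimizer of $I$ in $\mathcal K_\varepsilon(G)$, and $I(F_0)=\int J_0\,dF_0$.*

PROOF: Extend $J_0$ to $[-\infty,\infty]$ by its limits and by evenness. We show that for every $F\in\mathcal K_\varepsilon(G)$,
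$$I(F)\ \ge\ \int_{\mathbb R\setminus\{0\}}J_0\,dF\ \ge\ \int_{[-\infty,\infty]}J_0\,dF\ \ge\ \int J_0\,dF_0\ \ge\ I(F_0).\tag{2.1}$$
On each half-line write $t=\log|x|$, so that $x\chi'=d\chi/dt$. Call $\chi$ *admissible* if, as a function of $t$ on each half-line, it is bounded, Lipschitz and everywhere left differentiable. The function $\chi_0$ is admissible, because $2\,d\chi_0/dt=J_0+\chi_0^2$ is bounded and left continuous.

*First inequality.* Since $2N-D\le N^2/D$ for $D>0$, we have $\int J(\chi)\,dF\le I(F)$ for $\chi\in C_c^1(\mathbb R)$. (If $\int\chi^2dF=0$, perturb $\chi$ and pass to the limit.) Given an admissible $\chi$, apply this to $\kappa(t/n)\,n\int_{t-1/n}^t\chi$, where $\kappa\in C_c^1$ equals $1$ near $0$. These functions and their $t$-derivatives converge boundedly to $\chi$ and its left derivative. Hence
$$\int_{\mathbb R\setminus\{0\}}J(\chi)\,dF\le I(F)\qquad\text{for all admissible }\chi.\tag{2.2}$$

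*Second inequality.* This holds because $J_0<0$ at $0$ and $\pm\infty$.

*Third inequality.* By Fubini's theorem, the difference of the two sides is
$$\int_{(0,\infty)}\big\{[F_0(x)-F(x)]+[F((-x)-)-F_0(-x)]\big\}\,dJ_0(x).$$
Both square brackets are $\ge0$ on $B_U$ and $\le0$ on $B_L$. By S3), the integral is non-negative.

*Fourth inequality.* The function $h_0(t)=e^tf_0(e^t)$ and its derivative $-\chi_0h_0$ are integrable, so $h_0(\pm\infty)=0$. Integration by parts gives $\int x\chi'\,dF_0=\int\chi\chi_0\,dF_0$ for admissible $\chi$, and in particular for $\chi\in C^1_c(\mathbb R)$. The Cauchy–Schwarz inequality now gives $I(F_0)\le\int\chi_0^2\,dF_0$. The choice $\chi=\chi_0$ shows that this bound equals $\int J_0\,dF_0$.

This proves (2.1). Taking $F=F_0$ gives the value of $I(F_0)$.

*Uniqueness.* Suppose that equality holds throughout (2.1). Then $F$ has no mass at $0$ or $\pm\infty$, and $\chi_0$ maximizes the left side of (2.2). Varying $\chi_0$ in a direction $\varphi\in C_c^1(0,\infty)$ gives $\int(x\varphi'-\chi_0\varphi)\,dF=0$. With $\varphi=\zeta/(xf_0)$ this reads
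$$\int\zeta'\,\frac{dF}{f_0}=0\qquad\text{for all }\zeta\in C_c^1(0,\infty).$$
Hence $dF=k_+\,dF_0$ on $(0,\infty)$ for a constant $k_+$. Likewise $dF=k_-\,dF_0$ on $(-\infty,0)$, and $k_++k_-=2$.

Since $J_0(0)<0\le\int J_0\,dF_0$, the function $J_0$ increases somewhere on $(0,\infty)$, so $B_U$ contains a point $x$. There $1-F(x)\ge1-F_0(x)$ and $F(-x)\ge F_0(-x)$. Thus $k_\pm\ge1$, and $F=F_0$. $\square$

REMARK 2: Theorem 3 of WW is the special case in which $J_0$ is constant on finitely many intervals, including one at each end of $(0,\infty)$, and is monotone on the contact intervals between them. They do not require the first constant $\lambda_1$ to be negative, but this is automatic. Indeed $u_0=\sqrt{h_0}$ satisfies $4u_0''=-\lambda_1u_0$ near $t=-\infty$, and a positive concave function on a half-line is not square integrable.

## 3. The Solution for Small $\varepsilon$

From now on we make two assumptions.

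**G)** $G$ is symmetric, with a density $g$ that is positive and $C^1$ on $(0,\infty)$. The score $\xi(x)=-xg'(x)/g(x)-1$ has a locally absolutely continuous derivative there.

**J)** For some $m\in(0,\infty)$, $J(\xi)$ is strictly increasing on $(0,m)$ and strictly decreasing on $(m,\infty)$.

REMARK 3: Assumption G) follows from G1)–G4) of WW, and J) is their J4). The variant in their Remark 6, which admits the Laplace distribution, is covered as well.

If $g\propto\exp(-|x|^\ell/\ell)$, then $J(\xi)=2\ell y-(y-1)^2$ with $y=x^\ell$, so the assumptions hold for every $\ell>0$. For Student's $t_\nu$, $J(\xi)$ is a concave quadratic in $y=x^2/(\nu+x^2)$ with its maximum at $y=3/(\nu+5)$, so they hold there too.

On the scale $t=\log x$, put
$$h(t)=e^tg(e^t),\qquad u=\sqrt h,\qquad \psi(t)=\xi(e^t),\qquad q(t)=J(\xi)(e^t),\qquad \mu=\log m.$$
Then $\int h=\frac12$, and
$$h'=-\psi h,\qquad q=2\psi'-\psi^2,\qquad 4u''=-qu.$$

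**LEMMA 2.** *We have $\psi'>0$ everywhere. Moreover $\psi$ has a zero $z$, $h(\pm\infty)=0$, and $q(\mu)>0$.*

PROOF: Almost everywhere,
$$(h\psi')'=h(\psi''-\psi\psi')=\tfrac12hq'.$$
So $h\psi'$ strictly decreases as $t$ moves away from $\mu$ in either direction. If $\psi'\le0$ at some point, it follows that $\psi'\le-k/h$ on a half-line, for some $k>0$. The integral of $1/h\ge2-h$ over that half-line is infinite. Hence either $\psi\to-\infty$ as $t\to\infty$, or $\psi\to\infty$ as $t\to-\infty$. In either case $h$ eventually grows in that direction, which contradicts its integrability.

Thus $\psi'>0$. A positive integrable function on $\mathbb R$ is not monotone, so $\psi$ has a zero $z$. On each side of $z$, $h$ is monotone, and so tends to $0$. Finally, $q(\mu)\ge q(z)=2\psi'(z)>0$. $\square$

For $\delta>0$, a *$\delta$-arch* with centre $s$ and height $A>0$ is the function
$$v(t)=A\cos\tfrac\delta2(t-s)\quad\text{on its base }\ |t-s|<\pi/\delta,$$
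extended by zero. On its base it satisfies $4v''=-\delta^2v$. It *touches* $u$ at $t$ if $v(t)=u(t)$ and $v'(t)=u'(t)$. Since $u>0$, such a point lies in the base.

**LEMMA 3.** *If a $\delta$-arch $v$ touches $u$ at two points $\beta<\gamma$, then $v<u$ at every other point, and*
$$\beta<\mu<\gamma,\qquad \max\{q(\beta),q(\gamma)\}<\delta^2<q(\mu).$$

PROOF: On the base, let $W=u'v-uv'=v^2(u/v)'$. Then
$$W'=\tfrac14(\delta^2-q)\,uv.$$
The function $W$ vanishes at $\beta$ and $\gamma$. By Rolle's theorem applied to $u/v$, it also vanishes at a point between them. By Rolle's theorem again, $q=\delta^2$ at two points of $(\beta,\gamma)$.

By J), these two points lie on opposite sides of $\mu$, with $q>\delta^2$ between them and $q<\delta^2$ outside. This gives the displayed inequalities. It also shows that $W'$ has successive signs $+,-,+$, so that $W$, with its three zeros, has signs $-,+,-,+$. Therefore $u/v$ attains its minimum value $1$ only at $\beta$ and $\gamma$. $\square$

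**LEMMA 4.** *Let $\delta_*=\sqrt{q(\mu)}$. For each $\delta\in(0,\delta_*]$ there is exactly one $\delta$-arch $v\le u$, and one pair $\beta\le\mu\le\gamma$, such that $v$ touches $u$ at $\beta$ and $\gamma$. The deficit*
$$D(\delta)=\int_\beta^\gamma(u^2-v^2)\,dt$$
*is continuous on $(0,\delta_*]$, positive for $\delta<\delta_*$, and zero at $\delta_*$.*

PROOF: *Existence.* For each centre $s$, take the highest $\delta$-arch lying under $u$. Its height $A(s)$ is given by
$$\frac1{A(s)}=\max_{|y|\le\pi/\delta}\frac{\cos(\delta y/2)}{u(s+y)},$$
and is continuous in $s$. This arch meets $u$ somewhere in its base, and touches $u$ wherever they meet.

Let $S_-$ be the set of centres for which there is a contact point $\le\mu$, and $S_+$ the set for which there is one $\ge\mu$. Contact points lie within $\pi/\delta$ of the centre, so both sets are closed and non-empty. Together they cover $\mathbb R$. Since $\mathbb R$ is connected, they intersect, and this gives the required arch.

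*Uniqueness.* If $\delta=\delta_*$, Lemma 3 forces $\beta=\gamma=\mu$. The arch is then fixed by its value and slope at $\mu$, and $D=0$.

If $\delta<\delta_*$, then $\mu$ is not a contact point, since otherwise $4(u-v)''(\mu)=(\delta^2-q(\mu))u(\mu)<0$ at a minimum of $u-v$. So $\beta<\mu<\gamma$. By Lemma 3 there is no further contact, and $D>0$.

Suppose that two such arches $v_1,v_2$ had centres $s_1<s_2$. Both bases contain $\mu$, and hence both contain $[\beta_2,\gamma_1]$. On this interval $v_1/v_2$ is strictly decreasing, because
$$(\log v_1/v_2)'=\tfrac\delta2\left[\tan\tfrac\delta2(t-s_2)-\tan\tfrac\delta2(t-s_1)\right]<0.$$
But $v_1\le u=v_2$ at $\beta_2$ and $v_1=u\ge v_2$ at $\gamma_1$, a contradiction. The centre is therefore unique, and it determines the height.

*Continuity.* Let $\delta_n\to\delta\in(0,\delta_*]$. The corresponding quadruples $(s,A,\beta,\gamma)$ are bounded, since each base contains $\mu$ and $A\le u(s)$. The conditions $v\le u$, $v(\beta)=u(\beta)$, $v(\gamma)=u(\gamma)$ and $\beta\le\mu\le\gamma$ pass to the limit. By uniqueness, every limit point is the quadruple belonging to $\delta$. So the quadruple depends continuously on $\delta$, and hence so does $D$. $\square$

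We can now state the main result. Consider constants $0<a<b<c<d$, $\delta>0$ and $w$, such that $\theta(x)=\frac\delta2\log x+w$ lies in $(-\frac\pi2,\frac\pi2)$ for $b\le x\le c$. Define even functions $f_0$ and $\chi_0$ by

| Range | $f_0(x)$ | $\chi_0(x)$ |
|---|---|---|
| $0<x\le a$ | $g(a)(a/x)^{1+\xi(a)}$ | $\xi(a)$ |
| $a<x\le b$ | $g(x)$ | $\xi(x)$ |
| $b<x\le c$ | $\dfrac{bg(b)}{\cos^2\theta(b)}\cdot\dfrac{\cos^2\theta(x)}{x}$ | $\delta\tan\theta(x)$ |
| $c<x\le d$ | $g(x)$ | $\xi(x)$ |
| $d<x$ | $g(d)(d/x)^{1+\xi(d)}$ | $\xi(d)$ |

Put $F_0(x)=\frac12+\int_0^xf_0$. The equations for the constants are
$$\xi(b)=\delta\tan\theta(b),\quad \xi(c)=\delta\tan\theta(c),\quad bg(b)\big(\delta^2+\xi^2(b)\big)=cg(c)\big(\delta^2+\xi^2(c)\big),\tag{3.1}$$
$$F_0(a)=G(a)+\varepsilon,\qquad F_0(c)=G(c)-\varepsilon,\qquad F_0(\infty)=1.\tag{3.2}$$

**THEOREM 5.** *Assume G) and J). There is an $\varepsilon_0(G)>0$ such that, for $0<\varepsilon<\varepsilon_0(G)$, equations (3.1) and (3.2) have exactly one solution in the stated range. The resulting $F_0$ is the unique minimizer of $I$ in $\mathcal K_\varepsilon(G)$. It has $B_U=[a,b]$ and $B_L=[c,d]$, and*
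$$\begin{aligned}I(F_0)=2\Big[&-\xi^2(a)\big(G(a)-\tfrac12+\varepsilon\big)+\delta^2\big(G(c)-G(b)-2\varepsilon\big)\\&-\xi^2(d)\big(1-G(d)+\varepsilon\big)+\int_{[a,b]\cup[c,d]}J(\xi)\,dG\Big].\end{aligned}$$

PROOF: Write $\beta=\log b$, $\gamma=\log c$ and $h_0(t)=e^tf_0(e^t)$. On the two tails, $\log h_0$ is the tangent line to $\log h$ at $\log a$ or at $\log d$. On $[\beta,\gamma]$ we have $h_0=v^2$, where $v$ is the $\delta$-arch with centre $-2w/\delta$ and $v(\beta)=u(\beta)$. Since $-2v'/v=\delta\tan\theta$ and $\delta^2+\delta^2\tan^2\theta=\delta^2/\cos^2\theta$, equations (3.1) say precisely that $v$ touches $u$ at $\beta$ and $\gamma$.

*Any solution is optimal.* By (3.1), $f_0$ and $\chi_0$ are continuous on $(0,\infty)$, and $\chi_0$ is bounded and piecewise $C^1$. By (3.2), $f_0$ is integrable, so $\xi(a)<0<\xi(d)$.

Lemma 2 makes $\log h$ strictly concave, so $f_0>g$ on $(0,a)$ and on $(d,\infty)$. Lemma 3 gives $f_0<g$ on $(b,c)$. By (3.2), therefore, $F_0-G$ rises from $0$ to $\varepsilon$ on $[0,a]$, falls to $-\varepsilon$ on $[b,c]$, rises to $0$ on $[d,\infty)$, and is constant in between. Thus $F_0\in\mathcal K_\varepsilon(G)$, $B_U=[a,b]$ and $B_L=[c,d]$.

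On the five ranges in the table, $J_0$ equals
$$-\xi^2(a),\qquad J(\xi),\qquad \delta^2,\qquad J(\xi),\qquad -\xi^2(d).$$
By Lemma 2, it jumps up by $2a\xi'(a)$ at $a$ and down by $2d\xi'(d)$ at $d$. By Lemma 3, it jumps up at $b$ and down at $c$. Lemma 3 also gives $b<m<c$, so $J_0$ increases on $(a,b)$ and decreases on $(c,d)$.

Theorem 1 now applies, and $\int J_0\,dF_0$ is the stated expression. Since the minimizer is unique, so are the constants: $B_U$ and $B_L$ determine $a,b,c,d$, then $J_0$ determines $\delta$, and (3.1) determines $w$.

*A solution exists.* The masses added to the left and right tails by tangents drawn at $t$ are
$$L(t)=-\frac{h(t)}{\psi(t)}-\int_{-\infty}^th\quad(t<z),\qquad R(t)=\frac{h(t)}{\psi(t)}-\int_t^\infty h\quad(t>z).$$
Their derivatives are $h\psi'/\psi^2$ and $-h\psi'/\psi^2$. By Lemma 2, $L$ increases from $0$ to $\infty$ on $(-\infty,z)$, and $R$ decreases from $\infty$ to $0$ on $(z,\infty)$. If we take the arch of Lemma 4 with $\delta<\delta_*$, then (3.1) holds, and (3.2) becomes three separate equations:
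$$L(\log a)=\varepsilon,\qquad D(\delta)=2\varepsilon,\qquad R(\log d)=\varepsilon.$$

Fix $t_-<\min\{z,\ \mu-4\pi/\delta_*\}$ and $t_+>\max\{z,\ \mu+4\pi/\delta_*\}$, and set
$$\varepsilon_0(G)=\min\big\{L(t_-),\ \tfrac12D(\delta_*/2),\ R(t_+)\big\}.$$
For $0<\varepsilon<\varepsilon_0(G)$, the intermediate value theorem solves the three equations with $\log a<t_-$, $\delta_*/2<\delta<\delta_*$ and $\log d>t_+$. The base of the arch contains $\mu$ and has length $2\pi/\delta<4\pi/\delta_*$, so it lies in $(t_-,t_+)$. Hence $a<b<c<d$. $\square$

REMARK 4: The first and third equations of (3.1) give the expressions of WW,
$$w=\tan^{-1}\frac{\xi(b)}\delta-\frac\delta2\log b,\qquad \delta^2=\frac{bg(b)\xi^2(b)-cg(c)\xi^2(c)}{cg(c)-bg(b)},$$
the second whenever its denominator is non-zero. We cleared the denominator because it can vanish. For the Cauchy distribution $h$ is even, so the uniqueness in Lemma 4 gives $\gamma=-\beta$, and the quotient is $0/0$.

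## References

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Ruckdeschel, P. and Rieder, H. (2010). Fisher information of scale. arXiv:1005.0983.

Sacks, J. and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* **43**, 1068–1075.

Wiens, D. P. (1986). Minimax variance M-estimators of location in Kolmogorov neighbourhoods. *Ann. Statist.* **14**, 724–732.

Wiens, D. P. and Wu, K. H. E. (1989). Distributions minimizing Fisher information for scale in Kolmogorov neighbourhoods. Technical Report 89.26, University of Alberta.

Wu, K. H. E. (1990). Ph.D. thesis, University of Alberta.

Wu, E. K. H. and Chan, P. S. (1997). Distributions minimizing Fisher information for location in Kolmogorov neighbourhoods. *Ann. Inst. Statist. Math.* **49**. (Cited from memory.)
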